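\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\SC}{\mathcal{S}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gap}{gap}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{In high dimensions, the scaled proximal point algorithm\\ is a minimax optimal decomposition method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study all methods for $\min_x f(x)+g(Ax)$ in which one party holds $f$, another holds $g$, and the two alternate $N$ messages of $B$ bits, with unlimited local computation. If $f$ and $g$ are convex and $\dom f$ and $\dom g^*$ lie in unit balls, a reflected proximal point algorithm in a scaled norm reaches duality gap $\|A\|/N$ with one vector per message. We prove that no method, even a randomized one, guarantees less than $(1-\eta)\sigma_k(A)/N$, where $k=O(N^3\eta^{-2}\log(4NB/\eta))$. So the algorithm is optimal, constant included, when this singular value is close to $\|A\|$. Under a similar condition we find the optimal linear rate for strongly convex-concave problems. We also give a lower bound for every $A$ and every accuracy.
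\end{abstract}

\section{Background}
Several primal-dual methods for
\begin{equation}\label{eq:problem}
\min_x\; f(x)+g(Ax)
\end{equation}
turn out to be the proximal point algorithm in a suitable norm on the product space. He and Yuan~\cite{HY} showed this for the method of Chambolle and Pock~\cite{CP11}, and Becker~\cite{Becker} showed it for the decomposition method of Chen and Teboulle~\cite{CT}. The norm is chosen so that no subproblem contains both $f$ and $g$. This limits the step-size to about $1/\|A\|$, and the error after $N$ iterations is of order $\|A\|/N$.

Becker points out that many norms decouple the problem, and treats those with one block structure. One could also change the norm at every step, build it from second-order information, or solve many subproblems at once. We ask whether any such freedom helps, or whether $\|A\|/N$ is the cost of keeping $f$ and $g$ apart.

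To cover all of these possibilities, we give $f$ and $g$ to two parties and restrict only the number $N$ and the length $B$ of their messages. Let $\sigma_k$ be the $k$th singular value of $A$. The results are as follows.
\begin{itemize}
\item For convex problems with primal and dual domains in unit balls, the best worst-case duality gap lies between $(1-\eta)\sigma_k/N$ and $(1+\eta)\|A\|/N$, where $k=O(N^3\eta^{-2}\log(4NB/\eta))$. The upper bound needs messages long enough for one rounded vector (Theorems~\ref{thm:upper} and~\ref{thm:convex}).
\item If $f$ and $g^*$ are strongly convex and enough singular values are close to $\|A\|$, the same algorithm has the best possible linear rate (Theorem~\ref{thm:strong}).
\item For every $A$, guaranteeing gap $\epsilon$ on unit domains takes at least $\frac1{11}\sum_j\log_+(\sigma_{Mj^3}/(j\epsilon))$ messages, where $M=O(\log(4NB))$ (Theorem~\ref{thm:every}). We do not claim that this bound is sharp for every $A$.
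\end{itemize}
The message length enters only through its logarithm. For the identity on $\R^d$, with $N$ and $\eta$ fixed and $d$ large, the first lower bound holds against messages of $2^{\Omega(d)}$ bits.

Earlier lower bounds of order $1/N$ restrict what the algorithm can see or do. Ouyang and Xu~\cite{OX} treat first-order oracles with $A$ hidden. In that setting Karmarkar, O'Carroll and Sidford~\cite{KOS} show that fewer matrix-vector products suffice if the singular values decay. Woodworth and Srebro~\cite{WS} treat proximity operators. Closest to our question is the work of Arjevani and Shamir~\cite{AS}. They bound the number of communication rounds under a structural assumption on the points a machine may compute, and without that assumption they treat a single round. Scaman et al.~\cite{Scaman} make a similar assumption. The hard functions in these works have short descriptions, so a party could simply send one. Bounds for unrestricted protocols have mostly concerned the total number of bits~\cite{TL,VWW} or exact linear programming in low dimension~\cite{AKZ}.

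Our lower bounds use two known tools: the hardness of pointer chasing~\cite{PS,NW,KNTZ}, and the existence of exponentially many nearly orthogonal vectors. Geometric embeddings of discrete communication problems were used for Brouwer fixed points in~\cite{RW}. The new step is to embed pointer chasing in a \emph{convex} problem, with dimension logarithmic in the size of the tables and almost no loss at each pointer.

\subsection{Decomposition methods}
We use the notation of~\cite{BC}. The matrix $A\ne0$ has at most $d$ rows and $d$ columns, and $\sigma_k=0$ beyond its rank. For $f,g\in\Gamma_0$, put $h=g^*$ and
$$\LL(x,y)=f(x)+\<Ax,y\>-h(y),\qquad \gap(\hat x,\hat y)=\sup_{y\in\dom h}\LL(\hat x,y)-\inf_{x\in\dom f}\LL(x,\hat y).$$
We consider two classes of problems.
\begin{itemize}
\item In $\PP(R,L)$, $\dom f$ and $\dom h$ lie in the balls of radii $R$ and $L$ about the origin. The second condition says that $g$ is $L$-Lipschitz.
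\item In $\SC(\tau)$, $f$ and $h$ are $\tau$-strongly convex with $\tau>0$, and the saddle point satisfies $\|x^*\|^2+\|y^*\|^2\le1$.
\end{itemize}

An \emph{$(N,B)$-method}, for integers $N,B\ge1$, runs as follows. Alice knows $f$ and Bob knows $g$. Both know $A$ and the class, and they share a random seed. They alternately send $N$ messages of $B$ bits, with Bob first. Then Alice outputs $\hat x$ and Bob outputs $\hat y$. Each message and output is an arbitrary function of what its author knows. Since the gap is symmetric in the two parties, the bounds on it also hold if Alice starts.

Below, $C$ is a sufficiently large absolute constant, logarithms are natural, $\log_+=\max(\log,0)$, and
$$q(s)=\sqrt{1+s^2}-s .$$

\section{Reflected proximal point algorithm}\label{sec:upper}
Rescale so that $\|A\|=1$, and so that $R=L=1$ in the class $\PP(R,L)$. The saddle points are the zeros of $\A$, and we use the seminorm given by $V\succeq0$, where
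$$\A=\begin{pmatrix}\partial f&A^*\\-A&\partial h\end{pmatrix},\qquad V=\begin{pmatrix}I&-A^*\\-A&I\end{pmatrix}.$$
The proximal point step $(x,y)=(V+\A)^{-1}V(u,w)$ reads
$$x=\prox_f(u-A^*w),\qquad y=\prox_h\big(w+A(2x-u)\big).$$
We follow it by the reflection $(u,w)\leftarrow2(x,y)-(u,w)$. This is the fully over-relaxed Chambolle--Pock method~\cite{Condat,CP16}. We add half-steps at both ends, as in the leapfrog integrator. The orders of convergence in this section are well known, but we need the constants.

To include strong convexity, let $q=q(\tau)$, with $\tau=0$ and $q=1$ for $\PP(1,1)$. Start from $u=w=0$. For $t=0,\dots,N$, do
\begin{equation}\label{eq:alg}
\begin{aligned}
&t\text{ even (Bob):}&y_t&=\prox_{h/q}(w+Au/q),&w&\leftarrow(1+q^2)y_t-q^2w,\\
&t\text{ odd (Alice):}&x_t&=\prox_{f/q}(u-A^*w/q),&u&\leftarrow(1+q^2)x_t-q^2u,
\end{aligned}
\end{equation}
except that step $0$ sets $w\leftarrow y_0$. After each step $t<N$ the updated state is sent, so there are $N$ messages.

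Fix $(x,y)\in\dom f\times\dom h$. At Alice's steps, before the update, put
$$P=u-x,\quad Q=w-y,\quad X=x_t-x,\quad K=A^*,\quad\Delta_t=\LL(x_t,y)-\LL(x,y).$$
At Bob's steps put
$$P=w-y,\quad Q=u-x,\quad X=y_t-y,\quad K=-A,\quad\Delta_t=\LL(x,y)-\LL(x,y_t).$$
Then $q(P-X)-KQ$ is a subgradient of $\LL(\cdot,y)$, or of $-\LL(x,\cdot)$, at the new iterate. Hence
\begin{equation}\label{eq:sub}
\Delta_t-\tfrac\tau2\|X\|^2\le G_t:=\<qP-KQ,X\>-(q+\tau)\|X\|^2 .
\end{equation}
Define the energy
\begin{equation}\label{eq:energy}
E_t=q\|P\|^2+\|Q\|^2/q-2\<P,KQ\>\;\ge\;\|qP-KQ\|^2/q .
\end{equation}
For $t\ge1$, the next step replaces $(P,Q,K)$ by $(Q,\,(1+q^2)X-q^2P,\,-K^*)$. For $t=0$ it replaces them by $(Q,X,-K^*)$. Expanding, and using $q+\tau=(1+q^2)/(2q)$, we find
\begin{equation}\label{eq:ident}
\begin{aligned}
q^2E_t-E_{t+1}&=2(1+q^2)G_t\qquad(1\le t<N),\\
E_1+2G_0&=q\big(\|x\|^2+\|y\|^2-\|y_0\|^2\big).
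\end{aligned}
\end{equation}

First let $q=1$. Give weight $\frac12$ to steps $0$ and $N$ and weight $1$ to the others, so that each party has total weight $N/2$. Let $\hat x$ and $\hat y$ be the weighted averages of the iterates. By~\eqref{eq:energy}, $E_N\ge0$ and $G_N\le E_N/4$. So convexity, \eqref{eq:sub} and~\eqref{eq:ident} give
$$\frac N2\big(\LL(\hat x,y)-\LL(x,\hat y)\big)\le\frac{G_0}2+\sum_{t=1}^{N-1}G_t+\frac{G_N}2\le\frac{2-E_1}4+\frac{E_1-E_N}4+\frac{E_N}8\le\frac12 .$$

Next consider $\SC(\tau)$, with $(x,y)$ the saddle point. Then $\Delta_t\ge\frac\tau2\|X\|^2$, so $G_t\ge0$ and $E_t\le q^{2t-1}$ for $t\ge1$. Since $q+\tau\ge1$, the inequality $G_t\ge0$ also gives $\|X\|\le\|qP-KQ\|\le q^t$. Here we let $\hat x$ be Alice's last iterate.

It remains to round the messages. A vector of norm at most $\varrho$ can be sent to accuracy $\zeta$ with $\lceil d\log_2(1+2\varrho/\zeta)\rceil$ bits, and in both cases the states have norm $O(N)$. For $q=1$, let the sender keep its exact state. Then~\eqref{eq:ident} is unchanged and~\eqref{eq:sub} gains at most $2\zeta$, so the gap bound increases by at most $4\zeta$. For $q<1$, each step is an $O(1/q)$-Lipschitz function of the states, so $\zeta=(q/C)^{2N}$ changes $\hat x$ by at most $q^N$. Undoing the scaling, we have proved the following.

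\begin{theorem}\label{thm:upper}
On $\PP(R,L)$, algorithm~\eqref{eq:alg} achieves
$$\boxed{\gap(\hat x,\hat y)\le\|A\|RL/N.}$$
For $0<\eta<1$, messages of $O(d\log(2N/\eta))$ bits achieve $1+\eta$ times this bound. On $\SC(\tau)$ the algorithm achieves $\|\hat x-x^*\|\le q^{N-1}$ with $q=q(\tau/\|A\|)$, and messages of $O(dN\log(2/q))$ bits achieve twice this bound.
\end{theorem}

\section{Pointer chasing view-point}

\subsection{The discrete problem}
Fix $0<\delta<1$, and set $\Lambda=2NB/\delta$ and $n=\lceil\Lambda^6\rceil$. Let $T_1,\dots,T_N$ be independent, uniformly random maps from $[n]=\{1,\dots,n\}$ to itself, which we call tables. Put $p_0=1$ and $p_t=T_t(p_{t-1})$. Alice holds the odd tables and Bob the even ones. Thus message $t$ comes from the party that does not hold $T_t$.

The next lemma is a version of the round lower bound in~\cite{NW}. We include the standard information-theoretic argument, cf.~\cite{KNTZ}.

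\begin{lemma}\label{lem:pointer}
After $N$ messages of $B$ bits, the party that does not hold $T_N$ guesses $p_N$ with probability at most $\delta$, even if it is then told $p_1,\dots,p_{N-1}$.
\end{lemma}

\begin{proof}
Fix the seed. Let $\Pi_t$ be message $t$, and put
$$Z_t=(\Pi_1,\dots,\Pi_{t-1},p_1,\dots,p_{t-1}),\qquad Z_t'=(Z_t,\Pi_t).$$
Fixing a value of $Z_t$ or of $Z'_t$ imposes separate conditions on Alice's tables and on Bob's. So the two sets of tables are conditionally independent given either variable.

Let $\delta_t$ be the expected total variation distance between the law of $p_t$ given $Z_t$ and the uniform law. Then $\delta_1=0$. Given $Z_t$, the variables $p_t$ and $\Pi_t$ are determined by different parties, so $\delta_t$ does not change if we condition on $Z'_t$ instead. Likewise, given $Z_t'$, the pointer $p_t$ is independent of $T_{t+1}$.

Let $\xi_i\in[0,1]$ be the distance from uniform of the law of $T_{t+1}(i)$ given $Z'_t$. Then
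$$\delta_{t+1}=\EE\sum_i\Pr(p_t=i\mid Z'_t)\,\xi_i\le\delta_t+\frac1n\sum_i\EE\,\xi_i\le\delta_t+\Big(\frac1{2n}\sum_iI\big(T_{t+1}(i);Z'_t\big)\Big)^{1/2},$$
by the inequalities of Pinsker and Jensen. The entries of $T_{t+1}$ are independent, so the last sum is at most the entropy of $Z_t'$. This is at most $N(B+\log n)\le2NB\sqrt n$. Hence $\delta_N\le N^{3/2}B^{1/2}n^{-1/4}\le\delta/2$.

Given $Z_N$, the guess is independent of $p_N$. It is therefore correct with probability at most $1/n+\delta_N\le\delta$.
\end{proof}

\subsection{A convex embedding}
We turn the tables into functions $f$ and $h$ that are $\tau$-strongly convex, where $\tau\ge0$. Split some of the right singular vectors of $A$ into disjoint sets, and call their spans \emph{blocks}. To each level $t=1,\dots,N$ assign a block $U_t$. A block may serve several levels. Choose numbers $s_t>0$ and $0<\theta_t\le1/20$ that depend only on the block, and amplitudes $\alpha_t,\beta_t>0$. Put $c_t=s_t\alpha_t\beta_t$. We require three conditions.
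\begin{enumerate}
\item[(a)] The singular values in $U_t$ are at least $s_t$, and $\dim U_t\ge29\,\theta_t^{-2}\log\Lambda$.
\item[(b)] If $r>t$ and $U_r=U_t$, then $\alpha_r\le\alpha_t/2$ and $\beta_r\le\beta_t/2$.
\item[(c)] For each $t$, with $\gamma=\alpha$ if $t$ is even and $\gamma=\beta$ if $t$ is odd,
$$(1-5\theta_t)c_t\ge(1+5\theta_t)\tau\gamma_t^2+(1+5\theta_{t+1})\big(c_{t+1}+\tau\gamma_{t+1}^2\big).$$
The last term is omitted for $t=N$.
\end{enumerate}

Choose unit vectors $v_{t,i}\in U_t$, for $i\in[n]$, so that any two with different labels $(t,i)$ in the same block have inner product at most $\theta_t$ in absolute value. Normalized random sign vectors work. Indeed, by Hoeffding's inequality and (a), the failure probability in a block is at most $(nN)^2\Lambda^{-29/2}$, which is less than $1$ since $nN\le\Lambda^7$.

Let $W$ be the linear map that sends each right singular vector in $U_t$, with singular value $\sigma$, to $s_t/\sigma$ times the corresponding left singular vector. Then $\|W\|\le1$, and $A^*Wv=s_tv$ on $U_t$. For a word $\omega\in[n]^N$, define
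$$a_t=\alpha_tv_{t,\omega_t},\qquad b_t=(-1)^{t+1}s_t\beta_tv_{t,\omega_t},\qquad x_\omega=\sum_ta_t,\qquad y_\omega=\sum_ts_t^{-1}Wb_t,$$
$$\phi_\omega=-\sum_{t<r}\<b_t,a_r\>,\qquad\psi_\omega=\phi_\omega+\<Ax_\omega,y_\omega\>.$$
By (b), the amplitudes at later levels in the block $U_t$ sum to at most $\alpha_t$ and $\beta_t$, respectively. So
\begin{equation}\label{eq:norm}
\|x_\omega\|^2\le\sum_t(1+2\theta_t)\alpha_t^2,\qquad\|y_\omega\|^2\le\sum_t(1+2\theta_t)\beta_t^2 .
\end{equation}
Let $D$ be the set of levels where two words $\omega$ and $\omega'$ differ. In the same way,
\begin{equation}\label{eq:dist}
\|x_\omega-x_{\omega'}\|^2\le2\sum_{t\in D}(1+5\theta_t)\alpha_t^2,\qquad\|y_\omega-y_{\omega'}\|^2\le2\sum_{t\in D}(1+5\theta_t)\beta_t^2 .
\end{equation}

Now consider the payoff $S(\omega,\omega')=\phi_\omega+\<Ax_\omega,y_{\omega'}\>-\psi_{\omega'}$. With primes on the vectors of $\omega'$, we have $A^*y_{\omega'}=\sum_tb_t'$, and therefore
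$$S(\omega,\omega')=\sum_{t}\Big(\<a_t-a_t',b_t'\>+\sum_{r>t}\<a_t-a'_t,b_r'\>+\sum_{r>t}\<b_t'-b_t,a_r\>\Big).$$
Only levels $t\in D$ contribute. For such $t$, the first term is within $\theta_tc_t$ of $(-1)^tc_t$. Each inner sum is at most $2\theta_tc_t$ in absolute value, by (b). Thus
\begin{equation}\label{eq:S}
\boxed{S(\omega,\omega')=\sum_{t\in D}c_t\big((-1)^t+e_t\big),\qquad|e_t|\le5\theta_t.}
\end{equation}

Put $\omega_0=1$. Let $\Omega_1$ be the set of words with $\omega_t=T_t(\omega_{t-1})$ for all odd $t$. Define $\Omega_2$ in the same way with even $t$. The path $p=(p_1,\dots,p_N)$ is the only word in both sets. With $\lambda$ ranging over probability vectors on $\Omega_1$ and $\mu$ over those on $\Omega_2$, let
\begin{equation}\label{eq:fh}
\begin{aligned}
f(x)&=\tfrac\tau2\|x\|^2+\min\big\{\EE_\lambda\big(\phi_\omega-\tfrac\tau2\|x_\omega\|^2\big):\EE_\lambda x_\omega=x\big\},\\
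h(y)&=\tfrac\tau2\|y\|^2+\min\big\{\EE_\mu\big(\psi_\omega-\tfrac\tau2\|y_\omega\|^2\big):\EE_\mu y_\omega=y\big\},
\end{aligned}
\end{equation}
where $\min\emptyset=+\infty$, and let $g=h^*$. Both $f$ and $h$ are closed and $\tau$-strongly convex, and~\eqref{eq:norm} bounds their domains. Alice can form $f$ from her tables alone, and Bob can form $g$ from his.

\begin{proposition}\label{prop:main}
Assume \textup{(a)--(c)}. For every $(N,B)$-method, with expectations taken over the seed and the tables:
\begin{enumerate}
\item[\textup{(i)}] if $\tau=0$, then $\EE\gap(\hat x,\hat y)\ge(1-\delta)(1-5\theta_N)c_N$;
\item[\textup{(ii)}] if $\tau>0$ and $N$ is even, then $\EE\|\hat x-x^*\|\ge(1-\delta)\alpha_N/2$.
\end{enumerate}
In particular, each bound holds for some fixed choice of the tables.
\end{proposition}

\begin{proof}
Let $\omega\in\Omega_1$, and let $D$ be the set of levels where $\omega$ differs from $p$. Both words obey the odd tables, so every odd element of $D$ is immediately preceded by an even one. In~\eqref{eq:dist} and~\eqref{eq:S}, group each even $t\in D$ with $t+1$, if the latter is in $D$. By (c), every group contributes a non-negative amount to
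$$S(\omega,p)-\tfrac\tau2\|x_\omega-x_p\|^2 .$$
So this quantity is non-negative. Exchanging the parities shows that $-S(p,\omega)-\frac\tau2\|y_\omega-y_p\|^2\ge0$ for $\omega\in\Omega_2$.

If $\lambda$ and $\mu$ attain the minima in~\eqref{eq:fh} at $x$ and $y$, then
\begin{equation}\label{eq:saddle}
\begin{aligned}
f(x)+\<Ax,y_p\>-\psi_p&=\EE_\lambda\big(S(\omega,p)-\tfrac\tau2\|x_\omega-x_p\|^2\big)+\tfrac\tau2\|x-x_p\|^2\ge0,\\
h(y)-\<Ax_p,y\>-\phi_p&=\EE_\mu\big(-S(p,\omega)-\tfrac\tau2\|y_\omega-y_p\|^2\big)+\tfrac\tau2\|y-y_p\|^2\ge0 .
\end{aligned}
\end{equation}
By definition $f(x_p)\le\phi_p$ and $h(y_p)\le\psi_p$, and~\eqref{eq:saddle} forces equality in both. Thus $(x_p,y_p)$ is a saddle point with value $0$.

(i) Suppose $N$ is even. We may assume that the outputs lie in the domains, since otherwise the gap is infinite. If $\omega_N\ne p_N$, then level $N$ forms a group by itself, so $S(\omega,p)\ge(1-5\theta_N)c_N$. Let $\lambda$ be Alice's minimizer at $\hat x$. By~\eqref{eq:saddle},
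$$\gap(\hat x,\hat y)\ge\LL(\hat x,y_p)-\LL(x_p,\hat y)\ge(1-5\theta_N)\,c_N\,\lambda\{\omega:\omega_N\ne p_N\}.$$
Alice can draw $\omega$ from $\lambda$ and guess $\omega_N$. By Lemma~\ref{lem:pointer}, she is wrong with probability at least $1-\delta$. For odd $N$, apply the same argument to Bob and $\mu$.

(ii) Now the saddle point is unique, so $x^*=x_p$. Given $p_1,\dots,p_{N-1}$, the $n$ candidates for $x_p$ are at least $\alpha_N$ apart. If $\|\hat x-x^*\|<\alpha_N/2$, Alice finds $p_N$ by taking the nearest candidate. By Lemma~\ref{lem:pointer}, this happens with probability at most $\delta$.
\end{proof}

\section{Optimal rates}
The lower bounds now follow by choosing the blocks and the amplitudes. In the statements, expectations are over the seed only. Replacing $A$ by $RLA$ reduces $\PP(R,L)$ to $\PP(1,1)$.

\subsection{Convex problems}
\begin{theorem}\label{thm:convex}
Let $0<\eta<1$ and $k=\lceil CN^3\eta^{-2}\log(4NB/\eta)\rceil$. For every $A$ and every $(N,B)$-method, there is a polyhedral problem in $\PP(R,L)$ on which
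$$\boxed{\EE\gap(\hat x,\hat y)\ge(1-\eta)\,\sigma_kRL/N.}$$
\end{theorem}

\begin{proof}
Let $R=L=1$ and assume $\sigma_k>0$. Take $\tau=0$, $\delta=\eta/2$, $\theta_t=\theta=\eta/(30N)$ and $s_t=\sigma_k$. Among the first $k$ singular vectors there is room to give each level its own block satisfying (a). Then (b) is vacuous.

Put $\rho=1-10\theta$ and $\alpha_t^2=\beta_t^2=\rho^t/N$. Since $(1+5\theta)\rho\le1-5\theta$, condition (c) holds, and by~\eqref{eq:norm} the domains lie in the unit balls. Proposition~\ref{prop:main}(i) bounds the expected gap below by
\[(1-\delta)(1-5\theta)\rho^N\sigma_k/N\ge(1-\delta-15N\theta)\sigma_k/N=(1-\eta)\sigma_k/N.\qedhere\]
\end{proof}

For example, take $A=I$ on $\R^d$, so that we minimize $f+g$. Fix $N$ and let $d\to\infty$, with $B/d\to\infty$ and $\log B=o(d)$. By Theorems~\ref{thm:upper} and~\ref{thm:convex}, the best worst-case gap tends to exactly $RL/N$. Messages that carry Hessians, or the solutions of polynomially many subproblems, give the same limit as single vectors.

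\subsection{Strongly convex problems}
Solving a problem in $\SC(\tau)$ amounts to evaluating a resolvent $(\tau I+\A)^{-1}$. This is the coupled step that the scaled norm was introduced to avoid. The next theorem bounds how fast it can be approximated.

\begin{theorem}\label{thm:strong}
Let $0<\eta<1$ and $k=\lceil C(1+\|A\|/\tau)\eta^{-2}\log(4NB)\rceil$. Suppose $\sigma_k>0$, and put $q=q(\tau/\sigma_k)$. For every $(N,B)$-method, there is a problem in $\SC(\tau)$ on which
$$\EE\|\hat x-x^*\|\ge\tfrac17\sqrt{1-q^2}\,\big((1-\eta)q\big)^{N+1}.$$
\end{theorem}

\begin{proof}
Divide $\LL$ by $\sigma_k$, so that $\sigma_k=1$ and $q^2+2\tau q=1$. After adding a dummy message if necessary, it suffices to prove the bound with exponent $N$ for even $N$. Take $\delta=1/2$, $\theta_t=\theta=\eta/20$ and $s_t=1$. With $\rho=(1-\eta)^2q^2$, put
$$c_t=\tfrac13q(1-q^2)\rho^{t-1},\qquad(\alpha_t^2,\beta_t^2)=\begin{cases}(qc_t,\;c_t/q)&t\text{ even},\\(c_t/q,\;qc_t)&t\text{ odd}.\end{cases}$$

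Use $m$ blocks cyclically, where $m$ is the least even integer with $m\ge1/\tau$. The choice of $k$ leaves room for (a). Since $\rho^{m/2}\le q^m\le(1+\tau)^{-m}\le1/2$, condition (b) holds. Condition (c) follows from
$$\frac{c_{t+1}+\tau\gamma_t^2+\tau\gamma_{t+1}^2}{c_t}=\rho+\tau q+\frac{\tau\rho}q\le(1-\eta)(q^2+\tau q)+\tau q\le1-\frac\eta2=1-10\theta .$$

By~\eqref{eq:norm}, $\|x_p\|^2+\|y_p\|^2\le1.1\,(q+1/q)c_1/(1-\rho)<1$, so the problem is in $\SC(\tau)$. Finally $\alpha_N^2\ge(1-q^2)\rho^N/3$, and Proposition~\ref{prop:main}(ii) gives the claim.
\end{proof}

When $\sigma_k$ is close to $\|A\|$, the rate per message matches that of Theorem~\ref{thm:upper}. We also obtain a two-machine $\sqrt\kappa$ lower bound of the kind in~\cite{AS}, without the structural assumption. Our functions, unlike theirs, are not quadratic.

\begin{corollary}
Let $0<\tau\le1$ and $d\ge C\tau^{-3}\log(4NB)$. Suppose Alice and Bob hold functions $F_1,F_2$ on $\R^d$ that are $(\tau/3)$-strongly convex and $7/(3\tau)$-smooth, so that $\kappa=7/\tau^2$. For every $(N,B)$-method there are such functions for which the minimizer $z^*$ of $F_1+F_2$ has norm at most $2$, and Alice's output $\hat z$ satisfies
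$$\EE\|\hat z-z^*\|\ge\tfrac18\sqrt\tau\,e^{-2\tau(N+1)}.$$
\end{corollary}

\begin{proof}
Given a problem in $\SC(\tau)$ with $A=I$, put
$$F_1(z)=\min_x\big(f(x)+\|x-z\|^2/\tau\big)-\tfrac\tau6\|z\|^2,\qquad F_2(z)=\big(h-\tfrac\tau4\|\cdot\|^2\big)^*(z)+\tfrac\tau6\|z\|^2 .$$
The first term of each function is convex and $(2/\tau)$-smooth, and that of $F_1$ is $(2\tau/3)$-strongly convex. So $F_1$ and $F_2$ have the stated constants. Their sum is minimized at $z^*=x^*-\tau y^*/2$, and $x^*=\prox_{\tau f/2}(z^*)$. Alice can form $\hat x=\prox_{\tau f/2}(\hat z)$, which satisfies $\|\hat x-x^*\|\le\|\hat z-z^*\|$. Now apply Theorem~\ref{thm:strong} with $\eta=\tau/2$, using $(1-\tau/2)q\ge e^{-2\tau}$ and $1-q^2=2\tau q\ge0.8\,\tau$.
\end{proof}

\subsection{Arbitrary spectrum and accuracy}
For a fixed matrix, Theorem~\ref{thm:convex} says nothing once $N$ is large. Reusing the blocks at smaller and smaller scales gives a bound at every accuracy.

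\begin{theorem}\label{thm:every}
Let $\epsilon>0$ and $M=\lceil C\log(4NB)\rceil$. For every $A$, an $(N,B)$-method with expected gap at most $\epsilon$ on all of $\PP(R,L)$ must have
$$N\ge\frac1{11}\sum_{j\ge1}\log_+\frac{RL\,\sigma_{Mj^3}}{j\,\epsilon}.$$
\end{theorem}

\begin{proof}
Let $R=L=1$, $\tau=0$ and $\delta=1/2$. For $j=1,2,4,\dots$, as long as $\sigma_{Mj^3}>0$, form a group of $j$ blocks of dimension $\lfloor M/2\rfloor j^2$ from the next unused singular vectors. Group $j$ lies among the first $Mj^3$ of them. So its blocks satisfy (a) with $s=\sigma_{Mj^3}$ and $\theta=1/(40j)$.

For each integer $\ell\ge0$, let $j_\ell$ be the largest power of two $j$ with $\sigma_{Mj^3}\ge8N4^\ell\epsilon$, or $0$ if there is none. We claim that $\sum_\ell j_\ell<N$.

Suppose not. Arrange the levels in phases, in decreasing order of $\ell$. Phase $\ell$ has $j=j_\ell$ levels. Its $i$th level uses the $i$th block of group $j$, with
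$$c=4^{\ell+1}\epsilon\Big(1-\frac1{4j}\Big)^{i-1},\qquad\alpha=\beta=\sqrt{c/s}.$$
Keep only the first $N$ levels. Each reuse of a block divides $c$ by at least $4$, which gives (b). Within a phase, $c$ is multiplied by $1-10\theta$ at each level, and it stays above $3/4$ of its initial value. Between phases it is therefore multiplied by at most $1/3$. This gives (c), and also $c_N\ge3\epsilon$.

Every level has $\alpha^2=\beta^2\le1/(2N)$, so the problem is in $\PP(1,1)$ by~\eqref{eq:norm}. Proposition~\ref{prop:main}(i) then gives an expected gap of at least $\frac12\cdot\frac78\cdot3\epsilon>\epsilon$. This contradiction proves the claim.

At most $2j_\ell$ integers $j\ge1$ satisfy $\sigma_{Mj^3}\ge8N4^\ell\epsilon$. Summing over $\ell$ gives
$$\sum_j\log_+\frac{\sigma_{Mj^3}}{8N\epsilon}\le2N\log4 .$$
To finish, add $\sum_j\log_+(8N/j)\le8N$.
\end{proof}

For $A=I$ on $\R^d$ and $R=L=1$, put $J=\lfloor(d/M)^{1/3}\rfloor$. If $J\ge1$, the theorem gives
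$$N\ge\frac J{11}\log\frac1{J\epsilon}.$$
So for $\epsilon\le1/d$, any method whose messages have length polynomial in $d$ and $\log(1/\epsilon)$ needs $d^{1/3}\log(1/\epsilon)$ of them, up to a factor $O(\log(4NB)^{1/3})$.

Some condition on the dimension is necessary in Theorem~\ref{thm:convex}, because cutting-plane protocols converge linearly in fixed dimension~\cite{TL}. The $\sqrt d$ iteration bound for interior-point methods~\cite{NN}, in which the parties would exchange barrier Hessians, suggests that $N^3$ cannot be lowered below $N^2$. Determining the exact exponent remains open.

\end{document}
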